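# Sharp restricted isometry thresholds for predefined-time sparse recovery by inverse quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when a predefined-time (PdT) neurodynamic model for inverse quasi-variational inequalities can recover every $s$-sparse vector in $\mathbb R^k$ from $m$ exact linear measurements, starting from any initial state. The constraint set must satisfy the usual Lipschitz projection condition and may not depend on the sensing matrix or the data. It must work for all matrices whose restricted isometry constant of order $r$ is at most $\delta$. Let $r\ge2s$ and $k\ge2r$, and let $m$ be at least a constant multiple of $r\log(ek/r)$. A constant set never works when $m<k$. A state-dependent set that works exists if and only if $\delta<\sqrt{1-s/r}$, whatever time-varying gains are used. For $r=2s$ the threshold is exactly $1/\sqrt2$, for every $s$. It is attained by a cube whose radius is proportional to the best $s$-term approximation error of the state, and this model is robust to measurement noise. No autonomous locally Lipschitz system driven only by its state in $\mathbb R^k$ and the least-squares gradient has a larger threshold. If the set may depend on time as well as on the state, the threshold rises to $1$, although our construction then uses a combinatorially large gain.

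**Keywords:** inverse quasi-variational inequality; predefined-time stability; sparse recovery; restricted isometry property; moving set

**Mathematics Subject Classification:** 49J40, 93D40, 94A12

## 1. Introduction

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Euclidean inner product and norm of $\mathbb R^k$. Consider a mapping $\Gamma:\mathbb R^k\to\mathbb R^k$ and a family of nonempty closed convex sets $\Phi(w)\subseteq\mathbb R^k$. The inverse quasi-variational inequality (IQVI) [2, 3] asks for $w$ with

$$\Gamma(w)\in\Phi(w),\qquad \langle w,v-\Gamma(w)\rangle\ge0\quad\forall v\in\Phi(w).\tag{1.1}$$

For any $\eta>0$, its solutions are the zeros of the residual

$$\Pi(w)=\Gamma(w)-\mathcal P_{\Phi(w)}(\Gamma(w)-\eta w),$$

where $\mathcal P$ is the metric projection. Dey and Reich [3] studied the nominal model

$$\dot w=-\Pi(w),\tag{1.2}$$

and finite-time and fixed-time versions followed in [4, 5]. Xie, Khan, Ahmad and Cai [1] proposed the PdT model

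$$\dot w=-\frac{\mathcal G_p}{\mathcal T_p}\Big(\phi_1(t)\|\Pi(w)\|^{\beta_1-1}+\phi_2(t)\|\Pi(w)\|^{\beta_2-1}\Big)\Pi(w).\tag{1.3}$$

Here $0<\beta_1<1<\beta_2$, the gains $\phi_1,\phi_2$ are positive and continuous, $\mathcal T_p>0$ is the deadline, and $\mathcal G_p>0$. The right-hand side is zero where $\Pi(w)=0$.

In [1, Section 7], this model is applied to signal recovery. An unknown $x$ in the set $\Sigma_s$ of vectors with at most $s$ nonzero entries is observed through $B\in\mathbb R^{m\times k}$, and

$$y=Bx+\varepsilon,\qquad \Gamma(w)=B^T(Bw-y).\tag{1.4}$$

Thus $\Gamma$ carries the measurements and the set carries the prior knowledge. The set chosen in [1] is a fixed $\ell_1$-ball. A nonzero signal is then not an equilibrium, even when $\varepsilon=0$ (Remark 2.1). Moreover, the convergence theorems of [1, 3–5] require strong monotonicity, at least at the solution, which fails for (1.4) when $m<k$. This suggests the following question.

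*For which sensing matrices can a choice of the set make (1.3) recover every sparse signal exactly, and what is gained by letting the set depend on the state or on time?*

We measure matrices by the restricted isometry constant $\delta_r(B)$. This is the least $\delta\ge0$ such that

$$(1-\delta)\|v\|^2\le\|Bv\|^2\le(1+\delta)\|v\|^2\quad\forall v\in\Sigma_r .$$

Put

$$\mathcal B(\delta)=\{B\in\mathbb R^{m\times k}:\delta_r(B)\le\delta\},\qquad \delta^*=\sqrt{1-s/r}.$$

The finite-time and fixed-time networks of [6–8] converge to a Lasso minimizer with a fixed weight, which differs from a nonzero signal even for exact data. Thresholding iterations with state-dependent thresholds can converge to the signal itself under sufficient isometry conditions [9].

The number $\delta^*$ comes from $\ell_1$-minimization. Cai and Zhang [10] proved that this method succeeds when $\delta_r(B)<\delta^*$, and that the bound is asymptotically sharp for it as $s$ grows. Earlier examples for $r=2s$ are due to Davies and Gribonval [11]. Such examples do not restrict other methods, since $y=Bx$ determines $x$ whenever $\delta_{2s}(B)<1$.

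The closest results on optimality within a class of methods are [12, 13]. Traonmilin, Gribonval and Vaiter [12] showed that the $\ell_1$-norm optimizes certain isometry-based criteria among coercive continuous convex regularizers. Traonmilin, Aujol and Guennec [13] optimized a sufficient condition among generalized projected gradient methods, and raised the question for larger classes. A moving set need not come from a regularizer or from a projection onto $\Sigma_s$, so these results do not answer our question.

**Main contributions**

Let $r\ge2s$ and $k\ge2r$. The sets below satisfy the Lipschitz projection condition and are independent of $B$ and $y$. Recovery is required for all $B\in\mathcal B(\delta)$, all $x\in\Sigma_s$ and all initial states.

(1) For $\delta<\delta^*$, an explicit moving cube gives exact recovery by time $\mathcal T_p$, for every $\eta>0$. With noise, the error after $\mathcal T_p$ is at most $\|\varepsilon\|$ times a constant depending only on $\delta$, $r/s$ and $\eta$ (Theorem 3.1).

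(2) For $\delta\ge\delta^*$ and $m$ as in Assumption 2.1, no state-dependent set works. Neither does any locally Lipschitz system $\dot w=F(w,\Gamma(w))$ with $F$ independent of $B$ and $y$ (Theorems 4.1 and 4.2). This holds for every $s$ and includes $\delta=\delta^*$.

(3) For every $\delta<1$, a set depending on both time and state gives exact recovery by time $\mathcal T_p$. The construction runs through all $\binom ks$ supports (Theorem 5.1).

The contrast between (2) and (3) parallels a phenomenon in control, where time-varying feedback [15] avoids Brockett's obstruction to stationary feedback [14].

Section 2 collects definitions and auxiliary facts and treats constant sets. Sections 3, 4 and 5 prove the three results in turn. Section 6 concludes.

## 2. Preliminaries

Throughout, $s\ge1$, $r\ge2s$ and $k\ge2r$ are integers, $\nu=r/s$, and $\Gamma$ is given by (1.4). The parameters $\eta,\beta_1,\beta_2,\phi_1,\phi_2,\mathcal T_p$ are arbitrary but fixed, and $\vartheta_i=(1+\beta_i)/2$. For an index set $S$, $v_S$ is the part of $v$ on $S$.

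**Definition 2.1.** A family $\Phi(w)$ of nonempty closed convex sets is *admissible* if, for some $\mu\ge0$,

$$\|\mathcal P_{\Phi(w)}(v)-\mathcal P_{\Phi(w')}(v)\|\le\mu\|w-w'\|\quad\forall v,w,w'\in\mathbb R^k.\tag{2.1}$$

A family $\Phi(t,w)$ is admissible if (2.1) holds uniformly in $t$ and the projections are continuous in $t$. In that case the residual in (1.3) is formed with $\Phi(t,w)$.

This is condition (2.14) of [1], with no smallness requirement on $\mu$. It makes the right-hand side of (1.3) continuous, so local solutions exist.

**Definition 2.2.** An admissible family *recovers $\mathcal B(\delta)$ in predefined time* if there is $\mathcal G_p$ with the following property. For every $B\in\mathcal B(\delta)$, $x\in\Sigma_s$ and $y=Bx$, the point $x$ is a Lyapunov stable equilibrium of (1.3), and every solution starting at $t=0$ exists for all $t\ge0$ and equals $x$ for $t\ge\mathcal T_p$.

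The next assumption is needed only in Section 4.

**Assumption 2.1.** We have $m\ge2r$, and some $C\in\mathbb R^{(m-2r)\times(k-2r)}$ satisfies $\delta_r(C)\le\delta^*$.

It holds when $m\ge k$. By the restricted isometry property of Gaussian matrices [16, Chapter 9], it also holds when $m\ge c_0r\log(ek/r)$, where $c_0$ is an absolute constant.

### 2.1. Stability lemmas

The first lemma is a form of the usual two-power criterion; see [17] and [1, Lemma 2.3].

**Lemma 2.1.** *Let $V\ge0$ be locally Lipschitz on an interval, let $\ell\ge0$, and let $g_1,g_2\ge0$ be continuous. Suppose that $\dot V\le-g_1V^{\vartheta_1}-g_2V^{\vartheta_2}$ almost everywhere on $\{V>\ell\}$. If $t_0<t_1<t_2$ lie in the interval and*

$$(\vartheta_2-1)\int_{t_0}^{t_1}g_2\ge1,\qquad(1-\vartheta_1)\int_{t_1}^{t_2}g_1\ge1,$$

*then $V(t)\le\ell$ for $t\ge t_2$.*

*Proof.* The function $V$ does not increase while it exceeds $\ell$. So it suffices to exclude the case $V>\ell$ on all of $[t_0,t_2]$. In that case, integration gives $V(t_1)^{1-\vartheta_2}>1$, so $V(t_1)<1$. A second integration gives $V(t_2)^{1-\vartheta_1}\le V(t_1)^{1-\vartheta_1}-1<0$, which is impossible. □

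The second lemma is a classical degree argument [14, 18].

**Lemma 2.2.** *Let $f:\mathbb R^k\to\mathbb R^k$ be locally Lipschitz. Suppose that every solution of $\dot w=f(w)$ exists for $t\ge0$ and tends to $0$. Then there is a closed ball $Q$ such that every continuous map sufficiently close to $f$ uniformly on $Q$ has a zero.*

*Proof.* Let $\psi_t$ be the flow and $K$ the closed unit ball. Every orbit enters the interior of $K$ at some time $t\ge1$. By a finite covering, each compact set $Q$ therefore has a time $t_Q$ such that every orbit from $Q$ meets $K$ during $[1,t_Q]$.

Applying this repeatedly to $K$ shows that all forward orbits from $K$ lie in the compact set $\bigcup_{0\le t\le t_K}\psi_t(K)$. Let $Q$ be a closed ball about $0$ with this set in its interior. Then $\psi_{t_Q}(Q)\subset\operatorname{int}Q$, so $I-\psi_{t_Q}$ has Brouwer degree $1$ on $Q$.

The homotopy $(w-\psi_t(w))/t$ extends continuously to $-f(w)$ at $t=0$. It has no zero on $\partial Q$, since there are no nonzero equilibria or periodic points. Hence $-f$ has degree $1$ on $Q$, and the degree is unchanged by small perturbations. □

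### 2.2. Consequences of the restricted isometry property

Splitting a vector into $\lceil k/r\rceil$ pieces in $\Sigma_r$ with disjoint supports gives

$$\|B\|^2\le(1+\delta)\lceil k/r\rceil\le2k/s\qquad(B\in\mathcal B(\delta),\ \delta<1).\tag{2.2}$$

For $\delta<\delta^*$ define

$$\varrho=\frac{\delta}{\sqrt{(1-\delta^2)(\nu-1)}}<1,\qquad\gamma=\frac{1-\varrho}{1+\varrho}\in(0,1],\qquad\tau=\frac1{\sqrt{1-\delta}}.$$

Robust null space properties in this range are known [10, 19]. We include a short proof with the constants we need, combining arguments of [10] and [16, Chapter 6].

**Lemma 2.3.** *Let $\delta<\delta^*$ and $B\in\mathcal B(\delta)$. For all $e\in\mathbb R^k$ and all $S$ with $|S|=s$,*

$$2\|e_S\|_1\le(1-\gamma)\|e\|_1+2\tau\sqrt s\,\|Be\|,\tag{2.3}$$

$$\|e\|\le\frac{3\|e\|_1}{2\sqrt s}+\tau\|Be\|.\tag{2.4}$$

*Proof.* We first show that

$$\|e_S\|\le\varrho\|e_{S^c}\|_1/\sqrt s+\tau\|Be\|.\tag{2.5}$$

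Let $\alpha=\|e_{S^c}\|_1/(r-s)$, $I=S\cup\{i:|e_i|>\alpha\}$ and $p=e_I$. We may assume $p\ne0$. We have $|I|\le r$, $\|e_{I^c}\|_\infty\le\alpha$ and $\|e_{I^c}\|_1\le(r-|I|)\alpha$. The vertices of the polytope defined by the last two inequalities have at most $r-|I|$ nonzero entries. Thus $e_{I^c}$ is a convex combination of vectors $q\in\Sigma_{r-|I|}$, supported in $I^c$, with $\|q\|\le\alpha\sqrt{r-s}$.

For such $q\ne0$, the Gram matrix $G$ of $Bp/\|p\|$ and $Bq/\|q\|$ is within $\delta$ of the identity in operator norm. Hence

$$G_{12}^2\le\delta^2-(G_{11}-1)^2\le\frac{\delta^2G_{11}^2}{1-\delta^2},$$

where the last step is equivalent to $(G_{11}-1+\delta^2)^2\ge0$. It follows that

$$\|Bp\|^2=\langle Bp,Be\rangle-\langle Bp,Be_{I^c}\rangle\le\|Bp\|\|Be\|+\frac{\|Bp\|^2}{\|p\|}\cdot\frac{\varrho\|e_{S^c}\|_1}{\sqrt s}.$$

Multiplying by $\|p\|/\|Bp\|^2$ and using $\|e_S\|\le\|p\|\le\tau\|Bp\|$ proves (2.5).

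Since $\|e_S\|_1\le\sqrt s\|e_S\|$, we obtain $(1+\varrho)\|e_S\|_1\le\varrho\|e\|_1+\tau\sqrt s\|Be\|$, which implies (2.3). If $S$ indexes the $s$ largest entries in modulus, then $\|e_{S^c}\|^2\le\|e_S\|_1\|e_{S^c}\|_1/s\le\|e\|_1^2/(4s)$. Together with (2.5), this gives (2.4). □

### 2.3. Constant sets

**Proposition 2.1.** *Let $\Phi\equiv\Omega$ and fix $B$. Suppose that every $x\in\Sigma_s$ solves (1.1) for $y=Bx$. Then $\Omega=\{0\}$, and the solution set for $y=Bx$ is $x+\ker B$. In particular, recovery fails if $m<k$.*

*Proof.* Since $\Gamma(x)=0$, we have $0\in\Omega$ and $\langle x,v\rangle\ge0$ for all $v\in\Omega$ and $x\in\Sigma_s$. Taking signed coordinate vectors for $x$ gives $v=0$. Then (1.1) reads $B^TB(w-x)=0$. □

**Remark 2.1.** For $\Omega=\{v:\|v\|_1\le K\}$ with $K>0$, as in [1], problem (1.1) says that $-\Gamma(w)\in K\,\partial\|\cdot\|_\infty(w)$. Its solutions minimize $\frac12\|Bw-y\|^2+K\|w\|_\infty$, and every nonzero solution has $\|\Gamma(w)\|_1=K$. The inverse problem constrains the gradient, not the signal.

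Table 1 places our results among earlier ones.

**Table 1.** Recovery from exact data.

| Reference | Method | Output | Range of $\delta$ | Scope of the converse |
|---|---|---|---|---|
| [1] | (1.3) with a fixed $\ell_1$-ball | $\ell_\infty$-penalized minimizer | – | – |
| [6–8] | finite- or fixed-time flow | Lasso minimizer | – | – |
| [10] | $\ell_1$-minimization | $x$ | $\delta<\delta^*$ | that method |
| Sections 3, 4 | (1.3) with $\Phi(w)$ | $x$ | $\delta<\delta^*$ | all locally Lipschitz $F(w,\Gamma(w))$ |
| Section 5 | (1.3) with $\Phi(t,w)$ | $x$ | $\delta<1$ | all methods |

## 3. PdT recovery with a moving cube

Let $\delta<\delta^*$. Define

$$\sigma(w)=\frac1{\sqrt s}\min_{|T|=s}\|w_{T^c}\|_1,\qquad\Phi(w)=\Big\{v:\|v\|_\infty\le\frac{c\,\sigma(w)}{\sqrt s}\Big\},\tag{3.1}$$

and put

$$c=\frac{\eta\gamma}{1+8\eta\tau^2},\qquad\kappa=\frac{\gamma^3c}{10},\qquad\Lambda=\eta+(2+c)\frac ks.$$

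The function $\sigma$ is $\sqrt{k/s}$-Lipschitz. Projection onto a cube clips each coordinate, so $\Phi$ is admissible with $\mu=ck/s$. The cube shrinks to $\{0\}$ exactly on $\Sigma_s$. The idea of tuning a parameter by the best $s$-term error is used in iteratively reweighted least squares [20].

For $x\in\Sigma_s$ and $y=Bx+\varepsilon$, we use the Lyapunov function

$$\mathcal L(w)=\tfrac12\big(\eta\|w-x\|^2+\|Bw-y\|^2+c\,\sigma(w)^2\big).$$

The first two terms are standard for gradient projection flows [21]. The third compensates for the motion of the cube and yields a decay rate that does not depend on $k$.

**Lemma 3.1.** *Let $B\in\mathcal B(\delta)$. For all $w\in\mathbb R^k$ and $0\le h\le1/\eta$, writing $\Pi=\Pi(w)$,*

$$\mathcal L(w-h\Pi)\le\mathcal L(w)-h\Big(\kappa\mathcal L(w)+\frac12\|\Pi\|^2-\frac\eta2\|\varepsilon\|^2\Big)+\frac{h^2\Lambda}2\|\Pi\|^2.\tag{3.2}$$

*Proof.* Write $e=w-x$, $b=\|Be\|$, $\Gamma=\Gamma(w)$, $\sigma=\sigma(w)$, $\lambda=c\sigma/\sqrt s$ and $z=w-\Pi/\eta$. Choose $S\supseteq\operatorname{supp}x$ with $|S|=s$, and let $T$ attain the minimum in (3.1).

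*Step 1: the projection.* The point $p=\Gamma-\Pi$ is the projection of $\Gamma-\eta w$ onto $\Phi(w)$, and $\Gamma-\eta w-p=-\eta z$. So $p$ minimizes $\langle z,\cdot\rangle$ on the cube, which gives $\langle p,z\rangle=-\lambda\|z\|_1$. Also $\langle p,x\rangle\ge-\lambda\|x\|_1$. Hence $\langle\Gamma-\Pi,e-\Pi/\eta\rangle\le\lambda(\|x\|_1-\|z\|_1)$, that is,

$$-\langle\eta e+\Gamma,\Pi\rangle\le-\eta\langle\Gamma,e\rangle-\|\Pi\|^2+\eta\lambda(\|x\|_1-\|z\|_1).\tag{3.3}$$

*Step 2: the radius.* Put $\xi=\eta(\|z_{T^c}\|_1-\|w_{T^c}\|_1)/\sqrt s$. Since $w-h\Pi=(1-h\eta)w+h\eta z$, convexity of the norm gives $0\le\sigma(w-h\Pi)\le\sigma+h\xi$. Moreover,

$$|\xi|\le\sqrt{k/s}\,\|\Pi\|,\qquad\xi\le\frac{\eta(\|z\|_1-\|w\|_1)}{\sqrt s}+\|\Pi\|.$$

The second bound uses $\|w_T\|_1-\|z_T\|_1\le\sqrt s\|\Pi\|/\eta$. Therefore

$$\frac c2\big(\sigma(w-h\Pi)^2-\sigma^2\big)\le h\eta\lambda(\|z\|_1-\|w\|_1)+hc\sigma\|\Pi\|+\frac{h^2ck}{2s}\|\Pi\|^2.\tag{3.4}$$

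The quadratic part of $\mathcal L$ has gradient $\eta e+\Gamma$. Expand it and use (2.2), (3.3) and (3.4). The terms in $\|z\|_1$ cancel, leaving

$$\mathcal L(w-h\Pi)-\mathcal L(w)\le hD+\tfrac12h^2\Lambda\|\Pi\|^2,$$

where

$$D=-\eta\langle\Gamma,e\rangle-\|\Pi\|^2+\eta\lambda(\|x\|_1-\|w\|_1)+c\sigma\|\Pi\|.$$

*Step 3: dissipation.* We have $2\langle\Gamma,e\rangle=b^2+\|Bw-y\|^2-\|\varepsilon\|^2$. By (2.3) and $\sqrt s\,\sigma\le\|w_{S^c}\|_1\le\|e\|_1$,

$$\|x\|_1-\|w\|_1\le2\|e_S\|_1-\|e\|_1\le\sqrt s\,(2\tau b-\gamma\sigma).$$

Also $2c\sigma\tau b\le b^2/4+4c^2\tau^2\sigma^2$ and $c\sigma\|\Pi\|\le(\|\Pi\|^2+c^2\sigma^2)/2$. Since $c(1+8\eta\tau^2)=\eta\gamma$, these estimates give

$$D\le-\frac12\|\Pi\|^2-\frac\eta4\big(b^2+2\|Bw-y\|^2+2\gamma c\sigma^2\big)+\frac\eta2\|\varepsilon\|^2.\tag{3.5}$$

*Step 4: comparison with $\mathcal L$.* Outside $S\cup T$ we have $e=w$, so $\|e\|_1\le\|e_S\|_1+\|e_T\|_1+\sqrt s\,\sigma$. Applying (2.3) to both $S$ and $T$ gives $\gamma\|e\|_1\le\sqrt s(\sigma+2\tau b)$. By (2.4), $\gamma\|e\|\le\frac32\sigma+4\tau b$. The Cauchy–Schwarz inequality and $8\tau^2c\le\gamma\le1$ yield

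$$\gamma^2\|e\|^2\le\Big(\frac9{4\gamma c}+16\tau^2\Big)(\gamma c\sigma^2+b^2)\le\frac5{\gamma c}(\gamma c\sigma^2+b^2).$$

Thus $\kappa\|e\|^2\le(\gamma c\sigma^2+b^2)/2$. Since $c\le\eta$, we also have $\kappa\le\eta\gamma/2$. Hence

$$\kappa\mathcal L(w)\le\frac\eta4\big(b^2+2\|Bw-y\|^2+2\gamma c\sigma^2\big),$$

and (3.2) follows from (3.5). □

Set

$$m_1=\frac{\kappa^{\vartheta_1}}2,\qquad m_2=\frac\kappa2\Big(\frac{\kappa^2}{8\Lambda}\Big)^{\vartheta_2-1}.$$

**Theorem 3.1.** *Let $\delta<\delta^*$ and let $\Phi$ be given by (3.1). Choose $\mathcal G_p$ so that*

$$\mathcal G_pm_2(\vartheta_2-1)\int_0^{\mathcal T_p/2}\phi_2\ge\mathcal T_p,\qquad\mathcal G_pm_1(1-\vartheta_1)\int_{\mathcal T_p/2}^{\mathcal T_p}\phi_1\ge\mathcal T_p.$$

*Then, for all $B\in\mathcal B(\delta)$, $x\in\Sigma_s$ and $y=Bx+\varepsilon$, every solution of (1.3) starting at $t=0$ exists for all $t\ge0$ and satisfies*

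$$\|w(t)-x\|\le\sqrt{2/\kappa}\;\|\varepsilon\|\qquad\forall t\ge\mathcal T_p.$$

*In particular, $\Phi$ recovers $\mathcal B(\delta)$ in predefined time.*

*Proof.* Let $\ell=\eta\|\varepsilon\|^2/\kappa$. Where $\mathcal L>\ell$, Lemma 3.1 gives

$$\limsup_{h\downarrow0}\frac{\mathcal L(w-h\Pi)-\mathcal L(w)}h\le-\frac12\big(\kappa\mathcal L+\|\Pi\|^2\big).\tag{3.6}$$

The function $\sqrt{2\mathcal L}$ is the norm of the $\sqrt\Lambda$-Lipschitz map $w\mapsto(\sqrt\eta(w-x),Bw-y,\sqrt c\,\sigma(w))$. So the left side of (3.6) is at least $-\sqrt{2\Lambda\mathcal L}\,\|\Pi\|$. This gives

$$\|\Pi\|^2\ge\frac{\kappa^2\mathcal L}{8\Lambda}>0\quad\text{on }\{\mathcal L>\ell\}.\tag{3.7}$$

Since $\mathcal L$ is locally Lipschitz, its derivative along a solution is almost everywhere bounded by (3.6) times the scalar factor in (1.3). For the $\phi_1$ term use $\kappa\mathcal L+\|\Pi\|^2\ge(\kappa\mathcal L)^{\vartheta_1}\|\Pi\|^{1-\beta_1}$. For the $\phi_2$ term use (3.7). We obtain

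$$\dot{\mathcal L}\le-\frac{\mathcal G_p}{\mathcal T_p}\big(m_1\phi_1\mathcal L^{\vartheta_1}+m_2\phi_2\mathcal L^{\vartheta_2}\big)\quad\text{a.e. on }\{\mathcal L>\ell\}.$$

Thus $\mathcal L(w(t))\le\max\{\mathcal L(w(0)),\ell\}$, so solutions are bounded and global. Lemma 2.1 gives $\mathcal L\le\ell$ for $t\ge\mathcal T_p$, and the error bound follows from $\eta\|w-x\|^2\le2\mathcal L$.

If $\varepsilon=0$, then $\Pi(x)=0$ and $2\mathcal L(w)\le\Lambda\|w-x\|^2$. Hence $\|w(t)-x\|\le\sqrt{\Lambda/\eta}\,\|w(0)-x\|$, which proves stability. □

**Corollary 3.1.** *For the same set and data, the nominal model (1.2) satisfies*

$$\mathcal L(w(t))\le e^{-\kappa t}\mathcal L(w(0))+\frac{\eta\|\varepsilon\|^2}{2\kappa}.$$

*Its forward Euler scheme $w_{j+1}=w_j-h\Pi(w_j)$, with $0<h\le1/\Lambda$, satisfies*

$$\mathcal L(w_j)\le(1-\kappa h)^j\mathcal L(w_0)+\frac{\eta\|\varepsilon\|^2}{2\kappa}.$$

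*Proof.* Letting $h\downarrow0$ in (3.2) gives $\dot{\mathcal L}\le-\kappa\mathcal L+\eta\|\varepsilon\|^2/2$ almost everywhere. For $h\le1/\Lambda$, the terms in $\|\Pi\|^2$ in (3.2) have nonpositive sum, and we iterate the remaining inequality. □

## 4. Sharpness of the threshold

No single matrix with $\delta_{2s}(B)<1$ produces a false solution for every moving set (Remark 4.2), so the matrix has to be chosen in response to the set. We use a reference problem whose signal is not $s$-sparse. At each point, its gradient agrees with that of some $s$-sparse problem.

Under Assumption 2.1, let $n=2r$ and $N=2\nu-1\ge3$, so that $n=(N+1)s$. For $a>0$ put

$$B_0=\begin{pmatrix}\sqrt{N/\nu}\,I_n&0\\0&C\end{pmatrix},\qquad u=(\underbrace{a,\dots,a}_{n},0,\dots,0)^T.$$

Since $N/\nu-1=(\delta^*)^2\le\delta^*$, we have $B_0\in\mathcal B(\delta^*)$.

**Theorem 4.1.** *Suppose Assumption 2.1 holds, and let $a>0$. For every $w\in\mathbb R^k$ there are $B\in\mathcal B(\delta^*)$ and $x\in\Sigma_s$ such that*

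$$B^TB(w-x)=B_0^TB_0(w-u)\qquad\text{and}\qquad\|w-x\|\ge\max\Big\{\|u\|,\frac{\|x\|}3\Big\}.$$

*Proof.* Let $w'$ consist of the first $n$ coordinates of $w$. Put $v=a\mathbf 1-w'$, where $\mathbf 1$ denotes a vector of ones. Let $S$ index the $s$ largest entries of $v$, taken with their signs, and let $T$ index the other $Ns$ entries. The means of $v$ over these sets satisfy $\bar v_S\ge\bar v_T$.

*Step 1: a segment of matrices.* Let $J$ be the $s\times Ns$ matrix of ones. In blocks indexed by $S$ and $T$, define

$$A_0=\begin{pmatrix}I&J/s\\J^T/s&NI\end{pmatrix},\qquad A_\theta=(1-\theta)A_0+\theta NI\quad(0\le\theta\le1).$$

Because $\|J/s\|=\sqrt N$, every $g\in\mathbb R^n$ satisfies

$$\big(\|g_S\|-\sqrt N\|g_T\|\big)^2\le\langle A_0g,g\rangle\le\big(\|g_S\|+\sqrt N\|g_T\|\big)^2.$$

Hence $A_\theta$ is positive semidefinite and $\|A_\theta\|\le N+1$.

Take a principal submatrix of $A_0-\nu I$ with $i$ indices in $S$ and $j$ indices in $T$, where $i+j\le r$. It has the form

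$$E=\begin{pmatrix}-(\nu-1)I&X\\X^T&(\nu-1)I\end{pmatrix},\qquad\|X\|^2=\frac{ij}{s^2}\le\frac{s(r-s)}{s^2}=\nu-1.$$

The inequality uses $i\le s\le r/2$. Since $E^2=(\nu-1)^2I+\operatorname{diag}(XX^T,X^TX)$, we get $\|E\|^2\le\nu(\nu-1)=(\nu\delta^*)^2$.

So all principal submatrices of $A_0/\nu-I$ of order at most $r$ have norm at most $\delta^*$. The same is true of $(N/\nu-1)I$, and hence of $A_\theta/\nu-I$ by convexity. Therefore

$$B=\begin{pmatrix}(A_\theta/\nu)^{1/2}&0\\0&C\end{pmatrix}\in\mathcal B(\delta^*)\qquad\text{for every }\theta\in[0,1].$$

*Step 2: matching the gradient.* Put $q=\bar v_T-a$ and $p=Na/(1-\theta)$. As a function of $\theta\in[0,1)$, the expression $\theta(p-q)$ is continuous, vanishes at $0$, and tends to $+\infty$ as $\theta\to1$. We can therefore fix $\theta\in[0,1)$ with

$$\theta(p-q)=\bar v_S-\bar v_T.\tag{4.1}$$

Define $g\in\mathbb R^n$ by

$$g_T=v_T-a\mathbf 1,\qquad g_S=p\mathbf 1+\frac N{1-\theta+\theta N}(v_S-\bar v_S\mathbf 1).$$

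Its means over $S$ and $T$ are $p$ and $q$. Hence

$$(A_\theta g)_T=(1-\theta)p\mathbf 1+Ng_T=Nv_T,$$

$$(A_\theta g)_S=N(v_S-\bar v_S\mathbf 1)+\big[(1-\theta+\theta N)p+(1-\theta)Nq\big]\mathbf 1.$$

The bracket equals $N\big(a+q+\theta(p-q)\big)$, which is $N\bar v_S$ by (4.1). Thus $A_\theta g=Nv$.

Set $x=(w'+g,0)\in\mathbb R^k$. Since $g_T=-w'_T$, the vector $x$ is supported in $S$. The first $n$ coordinates of $B^TB(w-x)$ are $-A_\theta g/\nu=-(N/\nu)v$, as are those of $B_0^TB_0(w-u)$. The remaining coordinates agree because $x$ and $u$ both vanish there.

*Step 3: the distance.* We have $\|g\|\ge\sqrt s\,p\ge\sqrt s\,Na$ and $\|u\|=a\sqrt{(N+1)s}$. Since $N\ge3$, this gives $\|u\|\le\frac23\|g\|$. Also $\|v\|=\|A_\theta g\|/N\le\frac43\|g\|$. Therefore

$$\|x\|=\|a\mathbf 1-v+g\|\le3\|g\|.$$

As $\|w-x\|\ge\|g\|$, the proof is complete. □

We can now state the main result.

**Theorem 4.2.** *Suppose Assumption 2.1 holds, and let $\delta\ge0$. The following statements are equivalent.*

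*(a) $\delta<\sqrt{1-s/r}$.*

*(b) Some admissible family $\Phi(w)$ recovers $\mathcal B(\delta)$ in predefined time.*

*(c) There is a locally Lipschitz $F:\mathbb R^k\times\mathbb R^k\to\mathbb R^k$ such that, for all $B\in\mathcal B(\delta)$, $x\in\Sigma_s$ and $y=Bx$, every solution of $\dot w=F(w,\Gamma(w))$ exists for $t\ge0$ and tends to $x$.*

*(d) There is a set $\mathcal Z\subseteq\mathbb R^k\times\mathbb R^k$ such that, for every $B\in\mathcal B(\delta)$, the inclusion $(w,\Gamma(w))\in\mathcal Z$ is solvable for all sufficiently small $y$, and has no solution other than $x$ when $y=Bx$ with $x\in\Sigma_s$.*

*Proof.* (a)⇒(b) is Theorem 3.1.

(b)⇒(c). Take $F(w,g)=\mathcal P_{\Phi(w)}(g-\eta w)-g$. It is Lipschitz by (2.1), and the resulting system is (1.2). Let $\psi$ be its flow. Zeros of $\Pi$ give constant solutions of (1.3), so $x$ is the only zero.

Take a solution of (1.3) from $w_0\ne x$, and let $t_1\le\mathcal T_p$ be the first time it reaches $x$. On $[0,t_1)$ we have $w(t)=\psi_{\alpha(t)}(w_0)$, where $\alpha$ is the integral of the positive scalar factor in (1.3). A Lipschitz flow cannot reach an equilibrium in finite time, so $\alpha(t)\to\infty$ as $t\uparrow t_1$. Hence the orbit of $w_0$ under $\psi$ tends to $x$.

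(c)⇒(d). Take $\mathcal Z=F^{-1}(0)$. Solutions of the inclusion are equilibria, so for $y=Bx$ there is none other than $x$. Apply Lemma 2.2 to $f(w)=F(w,B^TBw)$, which is the case $x=0$. As $y\to0$, the maps $F(w,B^T(Bw-y))$ converge to $f$ uniformly on compact sets. They therefore have zeros for all small $y$.

(d)⇒(a). Suppose that $\delta\ge\delta^*$, so $B_0\in\mathcal B(\delta)$. For small $a>0$, the data $y=B_0u$ give some $w$ with $(w,B_0^TB_0(w-u))\in\mathcal Z$. Theorem 4.1 provides $B\in\mathcal B(\delta)$ and $x\in\Sigma_s$ with $x\ne w$ and $(w,B^TB(w-x))\in\mathcal Z$. This contradicts (d). □

**Remark 4.1.** The set $\mathcal Z$ in (d) is arbitrary. The obstruction therefore applies to (1.1) without (2.1), and to the fixed points of any iteration $w_{j+1}=H(w_j,\Gamma(w_j))$, provided solutions exist for small data. By Theorem 4.1, the false solution has error at least $\|x\|/3$.

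**Remark 4.2.** It matters that one set serves the whole class. Fix a single $B$ with $\delta_{2s}(B)<1$, and let $P$ be the orthogonal projector onto $\ker B$. The map $Bx\mapsto Px$ is well defined and Lipschitz on $B\Sigma_s$, so it has a Lipschitz extension $\Delta:\mathbb R^m\to\ker B$. For $\Phi(w)=\{\Delta(Bw)-Pw\}$, problem (1.1) splits into the orthogonal conditions $\Gamma(w)=0$ and $Pw=\Delta(Bw)$. These are solvable for every $y$. For $y=Bx$ with $x\in\Sigma_s$, their only solution is $x$.

**Example 4.1.** Let $s=1$, $r=2$, $k=m=4$, and

$$B^TB=\frac12\begin{pmatrix}1&1&1&1\\1&3&0&0\\1&0&3&0\\1&0&0&3\end{pmatrix}.$$

Then $\delta_2(B)=1/\sqrt2$. Use the cube (3.1) with any $c>0$, and let $x=(4+6c,0,0,0)^T$ and $y=Bx$. At $w=\mathbf 1$ we have $\Phi(w)=[-3c,3c]^4$ and $\Gamma(w)=-3c\mathbf 1$. So $w$ solves (1.1), and it is a false equilibrium of (1.3) for all gains and all $\eta$.

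## 5. Time-varying sets

Time-varying gains change only the speed along the orbits of (1.2), so they cannot remove a false equilibrium. Time dependence in the set can.

**Theorem 5.1.** *Some admissible family $\Phi(t,w)$ recovers $\mathcal B(\delta)$ in predefined time if and only if $\delta<1$. For $\delta<1$, it can be chosen singleton-valued and smooth in $t$, with $\mu=4$.*

*Proof.* If $\delta\ge1$, the class contains $B=0$, and recovery is impossible. Let $\delta<1$, and put

$$\theta=\frac{\sqrt{1-\delta}}{2\big(1+\sqrt{2k/s}\big)},\qquad d(w)=\operatorname{dist}(w,\Sigma_s).$$

*Step 1: the set.* For $|S|=s$ define

$$a_S(w)=\max\{d(w)-\theta\|w_{S^c}\|,0\},\qquad R_S(w)=a_S(w)\frac{w_{S^c}}{\|w_{S^c}\|},$$

with $R_S(w)=0$ if $w_{S^c}=0$. The function $a_S$ is $2$-Lipschitz, and $0\le a_S(w)\le d(w)\le\|w_{S^c}\|$. For nonzero $p,q$ we have $\big\|p/\|p\|-q/\|q\|\big\|\le2\|p-q\|/\|q\|$. Hence $R_S$ is $4$-Lipschitz.

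Choose smooth functions $\chi_S:[0,\infty)\to[0,1]$ with pairwise disjoint supports in $(0,\mathcal T_p)$, such that $\chi_S=1$ on a closed interval $I_S$ of positive length. Set

$$\Phi(t,w)=\Big\{-\sum_{|S|=s}\chi_S(t)R_S(w)\Big\}.$$

This family is admissible with $\mu=4$. At each time, the residual is a convex combination of $\Gamma$ and one of the maps $\Pi_S=\Gamma+R_S$.

*Step 2: an estimate for every support.* Fix $B\in\mathcal B(\delta)$, $x\in\Sigma_s$ and $y=Bx$. Write $e=w-x$, $b=\|Be\|$, $a=a_S(w)$ and $\xi=\|x_{S^c}\|$.

Let $w^\circ$ be a nearest point of $\Sigma_s$ to $w$. Then $w^\circ-x\in\Sigma_r$, so $\sqrt{1-\delta}\,\|w^\circ-x\|\le b+\|B\|d(w)$. With (2.2), this gives $2\theta\|e\|\le b+d(w)$. Since $d(w)\le a+\theta(\|e\|+\xi)$, we obtain $a+b\ge\theta(\|e\|-\xi)$.

Also $\langle R_S(w),e\rangle\ge a(\|w_{S^c}\|-\xi)\ge a^2-a\xi$. Using $(a+b)^2\le3(b^2+a^2/2)$, we conclude that

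$$\langle\Pi_S(w),e\rangle\ge b^2+\frac{a^2}2-\frac{\xi^2}2\ge\frac{\theta^2}3\max\{\|e\|-\xi,0\}^2-\frac{\xi^2}2.\tag{5.1}$$

*Step 3: boundedness and stability.* We always have $\langle\Gamma(w),e\rangle=b^2\ge0$. The right side of (5.1) is nonnegative when $\|e\|\ge(1+2/\theta)\|x\|$. So all solutions of (1.3) are bounded and global.

If $\xi=0$, then $\langle\Pi_S(w),e\rangle\ge0$ everywhere. If $\xi>0$ and $\|e\|\le\theta\xi/2$, then

$$d(w)\le\|e\|\le\theta(\xi-\|e\|)\le\theta\|w_{S^c}\|,$$

so $R_S(w)=0$. There are finitely many sets $S$, so there is a ball about $x$ in which $\|e\|$ never increases. Every $R_S$ vanishes at $x$. Thus $x$ is a stable equilibrium, and a solution that reaches it stays there.

*Step 4: convergence.* Take $S\supseteq\operatorname{supp}x$, and put $\zeta=\theta^2/3$ and $L=1+2k/s$. During $I_S$ the residual is $\Pi_S$. By (5.1), (2.2) and $a\le\|e\|$,

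$$\langle\Pi_S(w),e\rangle\ge\zeta\|e\|^2,\qquad\zeta\|e\|\le\|\Pi_S(w)\|\le L\|e\|.$$

Hence $V=\|e\|^2$ satisfies, on $I_S$,

$$\dot V\le-\frac{2\mathcal G_p}{\mathcal T_p}\big(\zeta L^{\beta_1-1}\phi_1V^{\vartheta_1}+\zeta^{\beta_2}\phi_2V^{\vartheta_2}\big).$$

Choose $\mathcal G_p$ so large that the integral conditions of Lemma 2.1 hold for these coefficients on each of the finitely many intervals $I_S$. This choice does not depend on $B$ or $x$. With $\ell=0$, the lemma shows that $w=x$ at the end of the interval belonging to our $S$. By Step 3, $w(t)=x$ for all $t\ge\mathcal T_p$. □

**Remark 5.1.** For constant $\phi_1,\phi_2$, the gain in this proof is at least proportional to $\binom ks$, whereas the gain in Theorem 3.1 is polynomial in $k/s$. Theorem 5.1 is therefore not an efficient algorithm. It shows that the barrier in Theorem 4.2 can be passed without extra state variables and without knowledge of $B$, once the set depends on time.

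## 6. Conclusions

For sets independent of the matrix and the data, we determined how far the model (1.3) can recover sparse signals uniformly over a restricted isometry class, assuming $r\ge2s$, $k\ge2r$ and Assumption 2.1. Constant sets fail whenever $m<k$. State-dependent sets have the exact threshold $\sqrt{1-s/r}$, attained by a moving cube, and time-varying gains do not change it. Sets depending on both time and state have threshold $1$.

These are worst-case statements over all matrices in the class and all initial states. They give no limit for typical random matrices or for a prescribed initialization. It remains open whether an autonomous model can pass the threshold if convergence is required only from almost every initial state. It is also open whether a time-varying set can pass it with gain and Lipschitz constant polynomial in $k$, uniformly in $s$.
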